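# The Throughput–AoI Capacity Region of Unreliable Wireless Networks up to a Vanishing Gap, for Many Channels or Large Device Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ devices that send status updates over unreliable links, $M$ of them in each slot. Wang and Hou bounded the achievable pairs of throughput and Age of Information (AoI) by treating a second-order approximation of AoI as exact. We bound the true region, with additive errors.

First, consider any number of heterogeneous devices whose success probabilities are bounded away from $0$ and whose scheduling frequencies are bounded away from $1$. We achieve an explicit outer bound with exact throughputs and $O(M^{-1/2+\varepsilon})$ extra slots of AoI for every device. The exponent $1/2$ is optimal.

Second, for fixed $M$ and finitely many device classes with fixed shares of the channel, we determine the remaining gap up to $o(1)$ slots as the classes grow. It is governed by a causal filtering problem, and the Wang–Hou region corresponds to constant filters. Read as statements about the true AoI, both their inner bound and their outer bound can fail.

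**Keywords:** Age of Information, throughput, capacity region, wireless scheduling

## 1 Introduction

A remote monitor needs updates that are both numerous and recent. Throughput measures the first requirement and AoI the second. When devices share an unreliable channel, admission control and utility optimization depend on which combinations of the two can be delivered.

Wang and Hou [1] called this set the throughput-AoI capacity region. They replaced the AoI of a device with throughput $\mu_i$ and temporal variance $\sigma_i^2$ by
$$\frac1{2\mu_i}+\frac12+\frac{\sigma_i^2}{2\mu_i^2},$$
and obtained nearly matching outer and inner bounds for this surrogate. Its error was left as an unknown margin.

The first two terms are a known lower bound on AoI [4] and are typically of order $N/M$. Once the throughputs are fixed, the whole trade-off lies in the remainder, which can be kept bounded. A multiplicative guarantee does not resolve this remainder in a large network, so we seek additive guarantees.

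This paper makes three contributions.

- **Arbitrary devices.** Suppose that success probabilities are at least $\delta$ and scheduling frequencies are at most $1-\delta$. We determine the region to within $C_{\delta,\varepsilon}M^{-1/2+\varepsilon}$ slots in every AoI coordinate, with no loss of throughput and no dependence on $N$ (Theorems 1 and 3). The exponent cannot be improved.
- **Fixed $M$.** For finitely many growing classes with fixed channel shares, we prove outer and inner bounds that agree up to $o(1)$ slots (Theorems 2 and 4). For such networks the gap therefore vanishes however $M$ scales, as long as scheduling frequencies stay away from $1$ (Corollary 1).
- **The surrogate.** In the fixed-$M$ limit with an unreliable class, the region of [1] is correct exactly when all throughputs are equal. Otherwise the true region is strictly larger, and the optimal remainder can be overestimated by an arbitrarily large factor. When $M$ is proportional to $N$, the inner bound of [1] can contain infeasible points.

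Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the second-order tools. Sections 5 and 6 prove the outer and inner bounds. Section 7 evaluates them, and Section 8 concludes.

## 2 Related Work

Kadota, Sinha and Modiano [4] minimized weighted AoI under throughput constraints to within a factor of two. Jiang [5] used fluid limits to obtain the leading term of the optimal AoI for finitely many large classes. Maatouk et al. [6] studied the asymptotic optimality of Whittle's index policy when $M$ is proportional to $N$. For reliable links, Kenyon, Schabanel and Young [7] gave an approximation scheme for the closely related data broadcast problem. None of these results gives a vanishing additive error for each device when $N/M$ is unbounded.

Ceran, Gündüz and György [8] showed that a randomized threshold rule is optimal for one device with a transmission budget. Our Theorem 1 is the resulting bound applied to each device, as in Whittle's relaxation [9], and is not new. The policy behind Theorem 3 combines two known ideas: simulating single-device policies, as Hong et al. [10] do for restless bandits, and serving requests in virtual-time order [11]. The $O(N^{-1/2})$ gap in [10] concerns identical finite-state arms with a budget proportional to $N$. Yan, Wang and Ying [12] studied Gaussian corrections to fluid bounds over a finite horizon.

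The surrogate and the variance-weighted deficit policy originate with Guo et al. [3]. Wang and Hou applied them to the present model [1] and to heterogeneous channels [2], where the approximation is again assumed exact. We use the system-wide martingale of [1], and the policy behind Theorem 4 extends the deficit rules of [1, 3, 13].

## 3 System Model

We use the model of [1]. In each slot $t=1,2,\dots$, a base station schedules exactly $M$ of the $N$ devices. A scheduled device $i$ delivers a fresh update with probability $p_i\in(0,1]$, independently of everything else. Let $Z_i(t)$ indicate a delivery. The base station sees past outcomes and may randomize. The age starts at $a_i(1)=1$ and satisfies $a_i(t+1)=1+(1-Z_i(t))a_i(t)$. As in [4], time averages are taken in expectation.

**Definition 1.** The vector $\{(m_i,h_i)\}$ is *feasible* if some policy satisfies, for all $i$,
$$\liminf_{H\to\infty}\frac1H\sum_{t\le H}\mathbb EZ_i(t)\ge m_i,\qquad \limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb Ea_i(t)\le h_i.$$
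The *capacity region* is the set of feasible vectors.

For a throughput vector $\mu$, put $\tau_i=1/\mu_i$, $r_i=\mu_i/p_i$ and $\kappa_i=1/p_i-1$. Thus $r_i$ is the scheduling frequency of device $i$. We call $\mu$ *saturating* if $0<r_i\le1$ and $\sum_ir_i=M$.

**Definition 2.** A *class network* has $K$ classes. Class $k$ contains $N_k=\alpha_kn$ devices with success probability $p_k$ and receives a share $\rho_k>0$ of the transmissions, where $\sum_k\rho_k=1$. Each of its devices has
$$\mu_k=M\rho_kp_k/N_k,\qquad \tau_k=nT_k,\qquad T_k=\alpha_k/(M\rho_kp_k).$$
The positive integers $K,\alpha_k$ and the numbers $p_k,\rho_k$ stay fixed as $n\to\infty$.

We return to two examples in Section 7.

**Example 1 (Many channels).** Here $M$ is even, $N=3M/2$, and every device has $p_i=1/2$ and $\mu_i=1/3$.

**Example 2 (Fast and slow devices).** This is a class network with fixed $M$, $K=2$ and $T_2=dT_1$ for an integer $d\ge2$.

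## 4 Exact Second-Order Identities and System-Wide Noise

Let $\mathcal F_t$ contain the history through slot $t$ and the set scheduled in slot $t+1$. The system-wide noise of [1] is
$$\xi(t)=M-\sum_iZ_i(t)/p_i.$$
It is a bounded martingale difference sequence. In a class network, write $Y_k(t)=\sum_{i\in k}Z_i(t)/p_k$. Then
$$\mathbb E[\xi(t)^2\mid\mathcal F_{t-1}]=\mathbb E\Big[\sum_k\kappa_kY_k(t)\,\Big|\,\mathcal F_{t-1}\Big].\tag{1}$$

### 4.1 AoI and timing errors

Define the timing error $e_i(t)=Z_i(t)(a_i(t)-\tau_i)$, and let $R=a_i(H+1)-1$. Summing the ages over inter-delivery intervals gives
$$2\sum_{t\le H}a_i(t)=(\tau_i+1)H+\sum_{t\le H}e_i(t)^2+\tau_i\Big(H-\tau_i\sum_{t\le H}Z_i(t)\Big)+R^2-2\tau_iR.\tag{2}$$
For outer bounds we use a stationary version.

**Lemma 1.** If $\{(m_i,h_i)\}$ is feasible, there is a stationary process of schedules and outcomes, indexed by $\mathbb Z$, that obeys the channel law. Its throughput vector $\mu\ge m$ is saturating, and
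$$\mathbb Ee_i(0)^2\le2h_i-\tau_i-1.\tag{3}$$

*Proof.* Shift the process by a uniform time in $\{1,\dots,H\}$ and take a subsequential weak limit as $H\to\infty$. The limit is stationary. It obeys the channel law, which is a family of linear identities among cylinder probabilities.

Each $\min(a_i,j)$ depends on finitely many coordinates, so $\mathbb Ea_i\le h_i$. In particular $\mu_i>0$. Device $i$ is scheduled with probability $r_i$, so $\mu$ is saturating.

Stationarity gives $\mathbb P(a_i=j)=\mathbb P(Z_i=1,a_i\ge j)$. Hence $\mathbb E[Z_ia_i]=1$ and $2\mathbb Ea_i=\mathbb E[Z_ia_i^2]+1$, which yields (3). ∎

### 4.2 Dividing the noise among classes

In the rest of this section, consider a class network with fixed $M$. The arguments of the functions below are measured in units of $n$ slots. A scheduler chooses when each class is served and how each disturbance $\xi(s)$ is later divided among the classes.

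A *profile* consists of measurable functions $\phi_k:\mathbb R\to[0,1]$ with sum $1$, where $\phi_k$ has period $T_k$ and mean $\rho_k$. It is *regular* if every $\phi_k$ is positive and Lipschitz. Put $\kappa_\phi=\sum_k\kappa_k\phi_k$ and $\theta_s\phi=\phi(s+\cdot)$.

A *response* consists of functions $u_k$ that vanish for $t<0$. On $[0,\infty)$ they are Lipschitz, have sum $1$, and are constant beyond some $L$. The value $u_k(t)$ is the part of a disturbance carried by class $k$ after time $t$. Write $\Delta_ku_k(t)=u_k(t)-u_k(t-T_k)$.

**Definition 3.** A *plan* is a regular profile together with responses $u(s,\cdot)$, $s\in\mathbb R$, with a common $L$. We require $u$ to be bounded and Lipschitz on $\mathbb R\times[0,\infty)$ and almost periodic in $s$. The cost vector $x$ of the plan is given by
$$c_k(s)=\int_0^\infty\frac{(\Delta_ku_k(s,t))^2}{\phi_k(s+t)}\,dt,\qquad x_k=\frac1{\rho_kT_k}\lim_{S\to\infty}\frac1S\int_0^S\kappa_\phi(s)c_k(s)\,ds.\tag{4}$$
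Let $\mathcal X$ be the closed convex hull of all vectors that are coordinatewise at least the cost of some plan.

The limit exists by almost periodicity. Rescaling time does not change $\mathcal X$, so $\mathcal X$ does not depend on $M$.

We next give a dual description. Fix weights $w_k>0$, and let $\Gamma(w)$ be the infimum of $\sum_kw_k\rho_kT_kx_k$ over plans. For a *test function* $\lambda\in C_c^\infty(0,\infty)$, put $\Lambda_k(t)=\sum_{j\ge0}\lambda(t+jT_k)$. Define
$$V(\phi)=\sup_\lambda\Big\{2\int\lambda-\sum_k\frac1{w_k}\int_0^\infty\phi_k\Lambda_k^2\Big\}.\tag{5}$$

**Lemma 2.** Every profile satisfies
$$\liminf_{S\to\infty}\frac1S\int_0^S\kappa_\phi(s)V(\theta_s\phi)\,ds\ge\Gamma(w).$$

*Proof.* The function $V$ is convex. Periodicity gives $\int\lambda=\sum_k\int_0^{T_k}\phi_k\Lambda_k$, so $0\le V\le\sum_kw_k\rho_kT_k$.

First suppose that $\phi$ is regular. Scaling $\lambda$ shows that $V(\phi)$ is the best constant in
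$$\Big(\int\lambda\Big)^2\le V(\phi)\sum_k\frac1{w_k}\int_0^\infty\phi_k\Lambda_k^2.$$
The Riesz representation theorem gives $g_k\in L^2(0,\infty)$ with $\sum_k\int g_k\Lambda_k=\int\lambda$ for all $\lambda$ and $\sum_kw_k\int g_k^2/\phi_k\le V(\phi)$. Extend $g_k$ by zero and set $u_k(t)=\sum_{j\ge0}g_k(t-jT_k)$. Then $\Delta_ku_k=g_k$, and $\sum_ku_k=1$ almost everywhere on $(0,\infty)$.

Hardy's inequality, applied on each residue class modulo $T_k$, gives $u_k(t)/(1+t)\in L^2(0,\infty)$. Take a Lipschitz $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On $t\ge0$, replace $u_k$ by $\rho_k+\chi(t/L)(u_k-\rho_k)$. This preserves the sum. For $L>T_k$, it changes $\Delta_ku_k(t)$ by at most
$$C|g_k(t)|\mathbf 1_{t\ge L}+CL^{-1}|u_k(t-T_k)-\rho_k|\mathbf 1_{L\le t\le2L+T_k},$$
which tends to $0$ in $L^2$ as $L\to\infty$. After smoothing, we obtain a response with $\sum_kw_k\int(\Delta_ku_k)^2/\phi_k\le V(\phi)+\varepsilon$.

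The shifts of $\phi$ have a finite $\varepsilon$-net $\{\theta_{s_j}\phi\}$ in the uniform norm. Choose such a response $u^j$ for each net point. Let $u(s,\cdot)$ be the convex combination of the $u^j$ with weights proportional to $(2\varepsilon-\|\theta_s\phi-\theta_{s_j}\phi\|_\infty)_+$. This defines a plan. Since $\phi$ is bounded below, moving $2\varepsilon$ in the uniform norm changes $V$ and the cost of any response by a factor $1+O(\varepsilon)$. Convexity of the cost gives $\sum_kw_kc_k(s)\le V(\theta_s\phi)+O(\varepsilon)$, which proves the regular case.

For general $\phi$, apply this case to $\phi'=(1-\varepsilon)\varepsilon^{-1}\int_0^\varepsilon\theta_r\phi\,dr+\varepsilon\rho$. Convexity gives
$$V(\theta_s\phi')\le\varepsilon^{-1}\int_0^\varepsilon V(\theta_{s+r}\phi)\,dr+C\varepsilon.$$
By continuity of translation in $L^1$ over each period, the mean of $|\kappa_{\phi'}(s)-\kappa_\phi(s+r)|$ tends to $0$ with $\varepsilon$, uniformly for $r\in[0,\varepsilon]$. As $V$ is bounded, the lemma follows. ∎

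### 4.3 Two estimates

For a process $f$, write $\|f\|_q=\sup_H(H^{-1}\sum_{t=1}^H\mathbb E|f(t)|^q)^{1/q}$. For stationary $f$ this is the usual $L^q$ norm.

Suppose $U(t)=\sum_{s\le t}\gamma_s((t-s)/n)\xi(s)$ is a finite sum. Assume that the functions $\gamma_s$ are $\mathcal F_{s-1}$-measurable, uniformly bounded, uniformly Lipschitz on $[0,\infty)$, and constant beyond $L$. Then $U(t)-U(t-j)$ has at most $j$ coefficients of size $O(1)$ and $O(n)$ others of size $O(\min(1,j/n))$. Burkholder's inequality gives
$$\mathbb E|U(t)-U(t-j)|^q\le C_qj^{q/2}.\tag{6}$$

**Lemma 3.** Let $b=\lfloor n^{3/4}\rfloor$. Suppose that $f$ is bounded for each $n$, and that $|g|\le C$ and $\|f\|_2\le C$ uniformly in $n$. If
$$\Big\|\frac1b\sum_{0\le j<b}g(\cdot-j)\Big\|_2\to0\quad\text{and}\quad\max_{0\le j<b}\|f-f(\cdot-j)\|_1\to0,$$
then $\limsup_H|H^{-1}\sum_{t\le H}\mathbb Ef(t)g(t)|\to0$ as $n\to\infty$.

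*Proof.* The long-run average is unchanged if $f(t)g(t)$ is replaced by $b^{-1}\sum_{j<b}f(t-j)g(t-j)$. Replace $f(t-j)$ by $f(t)$ and apply the Cauchy–Schwarz inequality. ∎

## 5 Outer Bounds of the Capacity Region

### 5.1 Arbitrary networks

With $f$ denoting the fractional part of $1/\mu-1/p$, define
$$\psi(\mu,p)=\frac1{2\mu}+\frac12+\frac\mu2\Big(\frac{1-p}{p^2}+f(1-f)\Big).$$

**Theorem 1.** If $\{(m_i,h_i)\}$ is feasible, then some saturating $\mu\ge m$ satisfies $h_i\ge\psi(\mu_i,p_i)$ for all $i$.

*Proof.* Use Lemma 1 and condition on $Z_i(0)=1$. The next inter-delivery time has mean $\tau_i$ and variance $\tau_i\mathbb Ee_i(0)^2$. Write it as $G+J_i$, where $G$ counts the transmissions of $i$ and $J_i$ its idle slots.

The variable $G$ is geometric with mean $1/p_i$. Given the history at any idle slot of this interval, its conditional mean is at least $1/p_i$. Summing over idle slots gives $\mathbb E[GJ_i]\ge\mathbb EG\,\mathbb EJ_i$. By (3),
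$$h_i\ge\frac{\tau_i+1}2+\frac{\operatorname{Var}G+\operatorname{Var}J_i}{2\tau_i}.\tag{7}$$
An integer variable with mean $\tau_i-1/p_i$ has variance at least $f(1-f)$. ∎

### 5.2 Class networks with fixed $M$

Theorem 1 ignores the delay that one device's failures impose on the others. The next theorem accounts for it, under every policy.

**Theorem 2.** Fix $M$ and a class network. If the pairs
$$\Big(\mu_k,\ \frac{\tau_k+1}2+\frac{x_k}{2M}+o(1)\Big)\tag{8}$$
are feasible along a sequence $n\to\infty$, then $x\in\mathcal X$.

*Proof.* The set $\mathcal X\subseteq\mathbb R_+^K$ is closed, convex and upward closed. By separation, it suffices to prove $\sum_kw_k\rho_kT_kx_k\ge\Gamma(w)$ for all positive $w$.

Work with the process of Lemma 1. Its throughputs equal $\mu_k$, since that vector is already saturating. For $i\in k$ we have $\mathbb Ee_i^2\le x_k/M+o(1)$. An omitted time argument means time $0$.

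*Step 1: a limiting profile.* Let $\tau_k'=\lceil\tau_k\rceil$, and let $\nu_i$ count the deliveries of $i\in k$ in $\tau_k'$ consecutive slots. Then $\mathbb E\nu_i=1+O(1/n)$ and
$$\mathbb P(\nu_i=0)=\mathbb E[Z_i(a_i-\tau_k')_+]\le(\mu_k\mathbb Ee_i^2)^{1/2}=O(n^{-1/2}).$$
Since $\mathbb E|\nu_i-1|=\mathbb E\nu_i-1+2\mathbb P(\nu_i=0)$, summing over the class gives
$$\mathbb E\Big|\sum_{t=1}^{\tau_k'}Y_k(t)-M\rho_k\tau_k\Big|=O(\sqrt n).\tag{9}$$
The functions $s\mapsto(Mn)^{-1}\int_0^{ns}Y_k(\lceil t\rceil)\,dt$ are uniformly Lipschitz. Along a subsequence they converge in law, locally uniformly, to functions $\int_0^s\phi_k$. Because $\xi$ is a martingale difference sequence, $\sum_k\phi_k=1$. By (9), $\int_s^{s+T_k}\phi_k=\rho_kT_k$ for all $s$. Thus $\phi$ is almost surely a profile.

*Step 2: predictable test functions.* Fix a finite set $\mathcal L$ of test functions that contains $0$, all supported in $(0,L)$. Fix an integer $J$ with $JT_k>L$ for all $k$, and put $\tilde Y_k(t)=Y_k(t-J\tau_k')$. Define
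$$V^n(s)=\max_{\lambda\in\mathcal L}\Big\{2\int\lambda-\sum_k\frac1{w_kMn}\sum_{t\ge s}\tilde Y_k(t)\Lambda_k\Big(\frac{t-s}n\Big)^2\Big\}.$$
Let $\lambda_s$ be the first maximizer in a fixed ordering, and let $\Lambda_{s,k}$ be its sums. These objects are stationary and $\mathcal F_{s-1}$-measurable. Set
$$W_k(t)=\sum_{s\le t}\Lambda_{s,k}((t-s)/n)\,\xi(s).$$

*Step 3: timing errors must correlate with the noise.* We claim that
$$\mathbb E\Big[\xi^2\int\lambda_0\Big]=\sum_k\sum_{i\in k}\frac{\mathbb E[W_ke_i]}{p_kn}+O(n^{-1/4}).\tag{10}$$
For each $\lambda\in\mathcal L$, choose $P_k\in C_c^\infty(\mathbb R)$ with $P_k(t)=\int_t^\infty\Lambda_k$ for $t\ge0$. Then $P_k(t)-P_k(t+T_k)=\int_t^\infty\lambda$ for $t\ge0$. Let $P_{s,k}$ correspond to $\lambda_s$, and define
$$\Pi_k(t,z)=\sum_{s\le t}P_{s,k}((z-s)/n)\,\xi(s).$$

For $i\in k$, the due time $z_i(t)=t-a_i(t)+\tau_k$ is $\mathcal F_{t-1}$-measurable. The process $\Pi_k(t,z_i(t+1))$ is bounded and stationary, so its increment has mean zero. At time $0$ this increment is
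$$P_{0,k}(z_i(0)/n)\,\xi+Z_i\big[\Pi_k(0,\tau_k)-\Pi_k(0,-e_i)\big].$$
The first term has mean zero. Therefore
$$\mathbb EZ_i\big[\Pi_k(0,0)-\Pi_k(0,\tau_k)\big]=\mathbb EZ_i\big[\Pi_k(0,0)-\Pi_k(0,-e_i)\big].\tag{11}$$
The left bracket equals $\sum_{s\le0}\xi(s)\int_{-s/n}^\infty\lambda_s$ for every $k$. Divide (11) by $p_i$ and sum over all devices. Since $\sum_iZ_i/p_i=M-\xi$, the left side becomes $-\mathbb E[\xi^2\int\lambda_0]$.

For the right side, put $g(y)=\Pi_k(0,ny)$, so that $g'(0)=-W_k$. Let
$$B=\sup_y\frac{|g(y)|+|g'(y)|+|g''(y)|}{1+|y|}.$$
At each $y$, the function $g$ and its first three derivatives are sums of $O(n)$ bounded martingale differences. Their $L^4$ norms are thus $O(\sqrt n)$. Apply $\sup|f|\le\int(|f|+|f'|)$ on each interval $[j,j+1]$ and sum fourth powers with weights $(1+|j|)^{-4}$. This gives $\mathbb EB^4=O(n^2)$.

Taylor's theorem for $|y|\le1$ and the triangle inequality for $|y|>1$ give $|g(0)-g(-y)-g'(0)y|\le3B|y|^{3/2}$. At most $M$ devices deliver in one slot, so Hölder's inequality yields
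$$\sum_{i\in k}\mathbb E\big[Z_iB|e_i/n|^{3/2}\big]\le(M\,\mathbb EB^4)^{1/4}\Big(\sum_{i\in k}\frac{\mathbb Ee_i^2}{n^2}\Big)^{3/4}=O(n^{-1/4}).$$
This proves (10).

*Step 4: completing the square.* Use $2W_ke_i\le w_kMe_i^2+Z_iW_k^2/(w_kM)$ in (10):
$$2\,\mathbb E\Big[\xi^2\int\lambda_0\Big]\le M\sum_kw_k\rho_kT_kx_k+\sum_k\frac{\mathbb E[Y_kW_k^2]}{w_kMn}+o(1).$$
A block sum of $Y_k-\tilde Y_k$ is a sum of $J$ differences of the window sums in (9), so its $L^1$ norm is $O(\sqrt n)$. The average over a block of length $\lfloor n^{3/4}\rfloor$ is bounded, and therefore tends to $0$ in $L^2$. By (6), Lemma 3 applies with $f=W_k^2/n$, and we may replace $Y_k$ by $\tilde Y_k$.

The variable $\tilde Y_k(0)$ is known before any noise term in $W_k(0)$ occurs, so the cross terms in $\mathbb E[\tilde Y_kW_k^2]$ vanish. Shifting each diagonal term by stationarity gives
$$\mathbb E[\tilde Y_kW_k^2]=\mathbb E\Big[\xi^2\sum_{t\ge0}\tilde Y_k(t)\Lambda_{0,k}(t/n)^2\Big].$$
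Together with (1), this shows that
$$\sum_kw_k\rho_kT_kx_k\ge\frac1M\,\mathbb E\Big[V^n(0)\sum_k\kappa_kY_k\Big]-o(1).\tag{12}$$

*Step 5: the limit.* By stationarity, we may average the right side of (12) over $\lceil Sn\rceil$ slots. Realize the convergence of Step 1 almost surely. Integration by parts and periodicity show that $V^n(\lceil ns\rceil)\to V_{\mathcal L}(\theta_s\phi)$ locally uniformly, where $V_{\mathcal L}$ restricts (5) to $\mathcal L$. Bounded convergence gives
$$\sum_kw_k\rho_kT_kx_k\ge\mathbb E\,\frac1S\int_0^S\kappa_\phi(s)V_{\mathcal L}(\theta_s\phi)\,ds.$$
Increase $\mathcal L$ to a countable dense family and use monotone convergence. Then let $S\to\infty$ and apply Fatou's lemma and Lemma 2. ∎

## 6 Tight Inner Bounds of the Capacity Region

**Theorem 3.** For all $\delta,\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. For any $N$ and $M$, any $p_i\ge\delta$, and any saturating $\mu$ with all $r_i\le1-\delta$, the pairs
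$$\big(\mu_i,\ \psi(\mu_i,p_i)+CM^{-1/2+\varepsilon}\big)$$
are feasible.

**Theorem 4.** Fix $M$ and a class network. For every $x\in\mathcal X$, the pairs (8) are feasible for all large $n$, with a suitable $o(1)$ term.

Before proving these theorems, we combine them with the outer bounds.

**Corollary 1.** Consider a class network and any sequence $M=M_n$ with $M\rho_k/N_k\le1-\delta$ for all $k$ and some fixed $\delta>0$. Write $\psi=(\psi(\mu_k,p_k))_k$. For every $x\in\mathcal X$, the AoI vector $\psi+x/(2M)+o(1)$ is feasible with throughputs $\mu$. Conversely, if $(\mu,h)$ is feasible and $h-\psi$ stays bounded, then the distance from $h-\psi$ to $\mathcal X/(2M)$ tends to $0$.

*Proof.* It suffices to treat subsequences on which $M$ is constant or tends to infinity. In the first case $\psi_k=(\tau_k+1)/2+o(1)$, and Theorems 2 and 4 apply. In the second case use Theorems 1 and 3 and the fact that $\mathcal X$ is upward closed. ∎

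### 6.1 The earliest-mark policy

Constants in this subsection depend only on $\delta$, $\varepsilon$ and the order of the moment concerned.

Each device $j$ follows its ideal schedule on a virtual time axis. A *cycle* consists of $J$ idle units followed by $G$ *marks* at unit spacing. Here $J$ is the unbiased random rounding of $\tau_j-1/p_j$. Each mark stands for one transmission, and the cycle ends at the first success. The cycle length $I^\circ=J+G$ has mean $\tau_j$, and
$$\psi(\mu_j,p_j)=\frac{\tau_j+1}2+\frac{\operatorname{Var}I^\circ}{2\tau_j}.\tag{13}$$
Take independent stationary versions of these renewal processes on $\mathbb R$, each with a uniform fractional offset. Let $A_j(B)$ count the marks of $j$ in an interval $B$, and let $A=\sum_jA_j$. Only positive marks are served.

**Policy.** In each slot, schedule the $M$ devices whose earliest unserved marks are smallest, and serve those marks.

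This is causal, because a device's next mark is known once its previous outcome is known. We randomize the start by adding $\Theta$ dummy devices, with $\Theta$ independent and uniform on $\{0,\dots,M-1\}$. Each has a single mark, which precedes all other positive marks and is not counted in $A$. In slot 1 their channels go to arbitrary unscheduled devices, whose outcomes the policy ignores.

For a mark $v$, let $s(v)$ be the slot in which it is served and let $\operatorname{rk}(v)=\Theta+A(0,v]$ be its rank. Put
$$\zeta(v)=s(v)-\lceil\operatorname{rk}(v)/M\rceil.$$
This would be zero if a device could use several channels at once.

Fix a device $i$ and condition, in the Palm sense, on a successful mark of $i$ at $v_0>0$. Its cycles on both sides of $v_0$ are then independent and identically distributed, and the other devices are unaffected. Let $v_1=v_0+I^\circ$ be its next successful mark.

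**Lemma 4.** For $c\in\{v_0,v_1\}$ and $q\ge2$, we have $\mathbb E|\zeta(c)|^q\le C_qM^{2q}$. If $v_0>M^2$, then also $\mathbb E\zeta(c)^2\le C\omega^{10}/\sqrt M$, where $\omega=M^{\varepsilon/11}$.

*Proof. Step 1: counting marks.* For $j\ne i$ and an interval $B$ of length $\ell$,
$$\mathbb E|A_j(B)-r_j\ell|^q\le C_q\big(\mu_j\ell+(\mu_j\ell)^{q/2}\big).$$
To see this, note that $G$ and $I^\circ/\tau_j$ have uniformly bounded moments and that $\mathbb EI^\circ/\tau_j=1$. The number $\nu$ of cycles needed to cover length $\ell$ therefore has $L^q$ norm at most $C_q(1+\mu_j\ell)$.

If $\mu_j\ell\ge1$, the deviation is a stopped sum of the centered variables $X=G-r_jI^\circ$, plus terms from two boundary cycles. The boundary terms have $q$th moments at most $C_q\mathbb E\nu$. The stopped sum obeys $\mathbb E|\sum_{m\le\nu}X_m|^q\le C_q\mathbb E|X|^q\,\mathbb E\nu^{q/2}$ [14, Section 1.5]. If $\mu_j\ell<1$, then $B$ contains a mark with probability at most $r_j\ell$, and given the first one the count has bounded moments.

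For device $i$, the same cycle decomposition gives the bound $C_q(1+\ell)^{q/2}$. Since $\sum_j\mu_j\le M$, summation and Rosenthal's inequality give
$$\sum_j\mathbb E|A_j(B)-r_j\ell|^q\le C_qM(1+\ell)^{q/2},\qquad\mathbb E|A(B)-M\ell|^q\le C_q(M(1+\ell))^{q/2}.\tag{14}$$

For deterministic $c$, let $\mathcal W=[c-M^2,c+M^2]$. Let $\Omega\ge1$ be the least number such that
$$|A(B)-M\ell|\le\Omega\sqrt M(1+\ell)^{2/3},\qquad|A_j(B)-r_j\ell|\le\Omega(1+\ell)^{2/3}\tag{15}$$
for all $j$ and all $B$ with right endpoint in $\mathcal W$. By monotonicity of the counts, it suffices up to a constant factor to consider endpoints in $M^{-1}\mathbb Z$. Summing (14) over them gives $\mathbb E\Omega^q\le C_qM^5$ for $q>6$.

Put $z=\omega/\sqrt M$. Let $\mathcal G$ be the event that $\Omega\le\omega$ and that every interval of length $1+z$ in $\mathcal W$ contains marks of more than $M$ devices. A given interval of length $1+z/2$ contains a mark of $j\ne i$ with probability
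$$r_j+\tfrac z2\,\mu_j\mathbb P(J\ge1)=r_j+\tfrac z2\min(\mu_j,1-r_j)\ge r_j(1+\delta z/2).$$
Chernoff's bound on a grid and Markov's inequality for $\Omega$ now give $\mathbb P(\mathcal G^c)\le C_qM^{-q}$ for every $q$.

These bounds on $\Omega$ and $\mathcal G$ also hold at the random point $c=v_1$. Indeed, $I^\circ-\tau_i$ has uniformly geometric tails, and any nonnegative random function $f$ satisfies
$$\mathbb Ef(v_1)\le\sum_m\mathbb P(I^\circ=m)^{1/2}\big(\mathbb Ef(v_0+m)^2\big)^{1/2}.\tag{16}$$

*Step 2: a crude backlog bound.* Let $F(t)$ be the largest mark served in slot $t$, with $F(0)=0$. In slot $t$, every device with an unserved mark at most $F(t)$ is scheduled. Afterwards at most $M-1$ devices have such a mark. Hence $F$ is strictly increasing, and each *step* $(F(t-1),F(t)]$ contains marks of at most $M$ devices.

For real $v>0$, let $t(v)=\min\{t:F(t)\ge v\}$. Let $Q_j(v)$ count the marks of $j$ in $(0,v)$ that are unserved at the start of slot $t(v)$. At most $M-1$ of these counts are positive, dummies included. Let $Q(v)$ be their sum and $Q^*(v)$ their maximum over real devices. Then
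$$M(t(v)-1)=\Theta+A(0,v)-Q(v),\tag{17}$$
and a mark $v$ of device $j$ has $s(v)=t(v)+Q_j(v)$. In particular $|\zeta(v)|\le Q^*(v)+2$.

Suppose that $Q_j(v)>0$ for a real device $j$. Let $v'$ be its last mark below $v$ with $Q_j(v')=0$, and put $\ell=v-v'$. Device $j$ is scheduled in all slots from $t(v')$ to $t(v)-1$, since an idle slot would produce a later such mark. With (17), this gives
$$Q_j(v)=A_j[v',v)-(t(v)-t(v')),\qquad M(t(v)-t(v'))\ge A[v',v)-(M-1)Q^*(v).\tag{18}$$
For $v\in\mathcal W$, take a maximizing $j$ and use (15):
$$Q^*(v)\le MA_j[v',v)-A[v',v)\le-\delta M\ell+2M\Omega(1+\ell)^{2/3}\le CM\Omega^3.$$
This proves the first assertion, and the second one for bounded $M$. Substituting back into (18) shows that $\ell\le CM\Omega^3$ for every $j$ with $Q_j(v)>0$.

*Step 3: backlogs on $\mathcal G$.* Assume that $M$ is large and that $\mathcal G$ holds. Every step within distance $M^2/2$ of $c$ then has length at most $1+z<2$.

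Let $|v-c|\le3$ and $Q_j(v)>0$. Step 2 gives $\ell\le M^2/4$, so $t(v)-t(v')\ge\ell/(1+z)-1$. By (15) and (18),
$$\ell/(1+z)-1<(1-\delta)\ell+\omega(1+\ell)^{2/3}.$$
Thus $\ell\le C\omega^3$. By (18), $Q_j(v)$ and $t(v)-t(v')$ are also at most $C\omega^3$.

Let $Q^+$ count the marks at most $F(t(c))$ that remain unserved after slot $t(c)$. Apply the preceding bound with $v$ just above $F(t(c))$. It shows that each device's contribution to $Q^+$ has accumulated from zero during the last $C\omega^3$ slots.

That contribution increases only when the device has two marks in one step, and then by one. The first of the two marks lies within $z$ of the start of the step. By (15), at most $3\omega\sqrt M$ marks do so in each step. Hence $Q^+\le C\omega^4\sqrt M$.

*Step 4: service slots.* Every mark $v$ satisfies $t(v)\le\lceil\operatorname{rk}(v)/M\rceil$, and $\operatorname{rk}(c)\le Mt(c)+Q^+$. So $|\zeta(c)|\le C\omega^3$ on $\mathcal G$.

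Suppose in addition that $\operatorname{rk}(c)$ is farther than $C_1\omega^4\sqrt M$ from every multiple of $M$, with $C_1$ large. Then $t(c)=\lceil\operatorname{rk}(c)/M\rceil$. If $Q_i(c)>0$, the corresponding $\ell$ is an integer at most $C\omega^3$, and (15) gives $\operatorname{rk}(v')=\operatorname{rk}(c)-M\ell+O(\omega^3\sqrt M)$. It follows that $t(v')\le t(c)-\ell$. Since $A_i[v',c)\le\ell$, this contradicts (18). Hence $Q_i(c)=0$ and $\zeta(c)=0$.

Because of $\Theta$, the rank is uniform modulo $M$, so the additional supposition fails with probability at most $C\omega^4/\sqrt M$. On $\mathcal G^c$ use the first assertion and the Cauchy–Schwarz inequality. The second assertion follows. ∎

*Proof of Theorem 3.* The real inter-delivery time $I=s(v_1)-s(v_0)$ satisfies
$$I-I^\circ=\zeta(v_1)-\zeta(v_0)+\big(\lceil\operatorname{rk}(v_1)/M\rceil-\lceil\operatorname{rk}(v_0)/M\rceil-I^\circ\big).$$
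Given the marks, the last term is the unbiased rounding of $y=A(v_0,v_1]/M-I^\circ$. Its conditional second moment is at most $y^2+|y|$. By (14) and (16), $\mathbb Ey^2\le C\tau_i/M$. For $v_0>M^2$, Lemma 4 therefore gives $\mathbb E(I-I^\circ)^2\le C\tau_i\omega^{10}/\sqrt M$.

Since $I-I^\circ$ is an integer,
$$2|I-I^\circ|\,|I^\circ-\tau_i|\le2\omega(I-I^\circ)^2+(I^\circ-\tau_i)^2\mathbf 1\{|I^\circ-\tau_i|>\omega\}.$$
The last term has mean $O(1/M)$. Consequently
$$\mathbb E(I-\tau_i)^2\le\operatorname{Var}I^\circ+C\tau_iM^{-1/2+\varepsilon}.\tag{19}$$

It remains to pass to time averages. For a fixed network, (14), (16) and Lemma 4 show that $\mathbb EI^4$ is bounded in $v_0$ and that $\mathbb E|s(v_0)-v_0|^q=O((1+v_0)^{q/2})$ for every $q$. They also give finite moments for the first delivery time.

Successful marks have intensity $\mu_i$. By Campbell's formula, the expected number of deliveries by slot $H$ is $\mu_i\int_0^\infty\mathbb P(s(v_0)\le H)\,dv_0+O(1)=\mu_iH+o(H)$. Likewise, the expected sum of $(I-\tau_i)^2$ over intervals that begin by slot $H$ is at most $\mu_iH$ times the right side of (19), plus $o(H)$. The interval in progress accounts for the term $R^2-2\tau_iR$ in (2). Equations (2) and (13) complete the proof. ∎

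### 6.2 The filtered-deficit policy

Fix $M$, a class network and a plan $(\phi,u)$. Constants may now depend on all of these, but not on $n$. Define
$$U_k(t)=\sum_{s=1}^tu_k\Big(\frac sn,\frac{t-s}n\Big)\xi(s),\qquad D_k(t)=M\int_0^t\phi_k(s/n)\,ds-U_k(t)-\sum_{s=1}^tY_k(s),$$
and set both to zero for $t\le0$. Note that $\sum_kD_k(t)=0$.

**Policy.** Keep each class in a queue, initially in uniformly random order. In slot $t$, choose a class with the largest $D_k(t-1)$ and schedule its first $M$ devices. Move the successful ones to the back, preserving their order.

**Lemma 5.** For each $q\ge2$ and all large $n$, $\|D\|_q\le C_q$.

*Proof.* Write $U(t)-U(t-1)=u(t/n,0)\xi(t)+\beta(t)$. The vector $\beta(t)$ is a linear combination of the preceding $\lceil Ln\rceil+1$ noise terms, with coefficients $O(1/n)$. Hence $\beta$ and the increments of $D$ are bounded.

With $D=D(t-1)$ and the Euclidean norm, the policy gives
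$$\big\langle D,\mathbb E[D(t)-D\mid\mathcal F_{t-1}]\big\rangle\le-M(\min\phi)\big(\max_kD_k-\min_kD_k\big)+|D||\beta(t)|\le(|\beta(t)|-2c)|D|$$
for some $c>0$. Taylor's theorem then yields
$$\mathbb E|D(t)|^{q+1}-\mathbb E|D|^{q+1}\le-c\,\mathbb E|D|^q+C+C\,\mathbb E\big[|D|^q\mathbf 1\{|\beta(t)|>c\}\big].$$
Condition on the history just before the noise terms in $\beta(t)$. Azuma's inequality bounds the conditional probability of $|\beta(t)|>c$ by $Ce^{-c'n}$, and $D$ has moved by $O(n)$ since that time. The last expectation is thus at most $Ce^{-c'n}(\mathbb E|D|^q+n^q)$. Absorb this term for large $n$ and sum over $t$. ∎

*Proof of Theorem 4.* Randomizing among plans at time $0$ gives convex combinations, and a diagonal argument gives limits. It therefore suffices to achieve the cost $x$ of one plan.

Bounded increments give $|D(H)|^3\le C(1+\sum_{t\le H}|D(t)|^2)$, so $\mathbb E|D(H)|=o(H)$. Since $\mathbb EU_k=0$, symmetry within a class shows that each device has throughput exactly $\mu_k$.

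Sample the sequence of transmission outcomes of each device in advance. Let $G(s)$ be the largest number of transmissions that any device needs after slot $s$ to obtain a success. This is a maximum of $N$ geometric variables, so its $L^q$ norm is $O(\log n)$.

Suppose that $i\in k$ and $a_i(t)=j$. Let $\nu$ count the deliveries of class $k$ in slots $t-j+1,\dots,t$. Fewer than $N_k$ of them occur before $i$ reaches the first $M$ positions, and after that $i$ transmits whenever its class does. Thus $\nu\le N_k+MG(t-j)$. If $t-j$ and $t$ are both delivery times of $i$, then also $\nu\ge N_k-2M$. Periodicity gives $M\int_{t-\tau_k}^t\phi_k(s/n)\,ds=N_k/p_k$, so
$$M\int_{t-j}^{t-\tau_k}\phi_k(s/n)\,ds=U_k(t)-U_k(t-j)+D_k(t)-D_k(t-j)+\frac{\nu-N_k}{p_k}.\tag{20}$$

*Long intervals.* For $j\ge2\tau_k$, the left side of (20) is at least $cj$. By (6), Lemma 5 and Markov's inequality, $\|\mathbf 1\{a_i=j\}\|_1\le C_qj^{-q/2}$. Taking $q=30$ shows that these intervals contribute $o(1)$ to the average of $\sum_{i\in k}e_i^2$. It also gives $\sum_{t\le H}\mathbb Ea_i(t)^4=O(H)$ for fixed $n$. In (2) we therefore have $\mathbb ER^5=O(H)$ and $\mathbb ER^2=o(H)$. The first interval of each device is negligible for the same reason.

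*Other intervals.* Put $X_k(t)=U_k(t)-U_k(t-\lfloor\tau_k\rfloor)$ and
$$B(t)=1+\max_{t-2\tau_k\le s\le t}\big(|D(s)|+G(s)\big)+\max_{t-2\tau_k\le s<s'\le t}\frac{|U_k(s')-U_k(s)|}{\sqrt{s'-s}},$$
with $G(s)=0$ for $s<0$. Bounding maxima by sums of powers gives $\|B\|_4\le\|B\|_{40}=O(n^{1/20})$.

At a delivery with $j<2\tau_k$, equation (20) first gives $|e_i(t)|\le C\sqrt n\,B(t)$. Its left side equals $M\phi_k(t/n)e_i(t)+O(e_i(t)^2/n)$. Hence
$$M\phi_k(t/n)\,e_i(t)=X_k(t)+O\big(n^{1/4}B(t)^2\big).$$
The error has $\|\cdot\|_2$ norm $o(\sqrt n)$, while $\|X_k\|_4=O(\sqrt n)$.

Write $\langle\cdot\rangle$ for a long-run expected average, along any sequence of horizons on which the averages below converge. We obtain
$$\Big\langle\sum_{i\in k}e_i^2\Big\rangle=\Big\langle\frac{p_kY_kX_k^2}{M^2\phi_k(t/n)^2}\Big\rangle+o(n)=\frac{p_k}M\Big\langle\frac{X_k^2}{\phi_k(t/n)}\Big\rangle+o(n).$$
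The second equality is Lemma 3 with $g=Y_k-M\phi_k(t/n)$ and $f=X_k^2/(n\phi_k(t/n)^2)$. Its hypotheses follow from (6), Lemma 5 and the definition of $D_k$.

The noise terms in $X_k$ are orthogonal. Expand the square, exchange the two time sums, and replace the inner Riemann sum by the integral in (4). This gives
$$\Big\langle\frac{X_k^2}{\phi_k(t/n)}\Big\rangle=n\big\langle\xi(s)^2c_k(s/n)\big\rangle+o(n)=nM\rho_kT_kx_k+o(n).$$
The last step uses (1) and Lemma 3 with the bounded Lipschitz function $c_k$.

Since $np_k\rho_kT_k=N_k/M$, every device of class $k$ has $\langle e_i^2\rangle=x_k/M+o(1)$. Equation (2) gives (8). ∎

## 7 Explicit Results and Analysis

### 7.1 When the second-order approximation is correct

For saturating throughputs, the outer bound of [1] asks for numbers $\sigma_i\ge0$ with
$$h_i\ge\frac{\tau_i+1}2+\frac{\sigma_i^2}{2\mu_i^2},\qquad\sum_i\frac{\sigma_i}{p_i}\ge\Big(\sum_ir_i\kappa_i\Big)^{1/2}.\tag{21}$$
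The inner bound of [1] asks in addition for $r_i<1$ and for equality in the second condition. In a large class network with fixed $M$, put $\bar\kappa=\sum_k\rho_k\kappa_k$. In the coordinates of (8), both bounds become
$$\mathcal X_0=\Big\{x\ge0:\ \sum_k\rho_k\sqrt{x_k}\ge\sqrt{\bar\kappa}\Big\}.$$
Call a plan *flat* if $\phi=\rho$ and $u$ does not depend on $s$. Its cost is
$$x_k=\frac{\bar\kappa}{\rho_k^2T_k}\int_0^\infty(\Delta_ku_k)^2.\tag{22}$$

**Proposition 1.** We have $\mathcal X_0\subseteq\mathcal X$. If $\bar\kappa>0$, equality holds if and only if all $T_k$ are equal. When they are not, every positive $x$ with $\sum_k\rho_k\sqrt{x_k}=\sqrt{\bar\kappa}$ can be decreased in all coordinates within $\mathcal X$.

*Proof.* The constant response $u_k=b_k$, with $b_k\ge0$ and $\sum_kb_k=1$, has cost $x_k=\bar\kappa b_k^2/\rho_k^2$. This gives the inclusion.

Suppose that all $T_k=T$. On $[0,T)$ we have $\Delta_ku_k=u_k$. For any plan, apply the Cauchy–Schwarz inequality to the mean over $s$ of $\kappa_\phi(s)\int_0^Tu_k(s,t)\,dt$, and sum over $k$:
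$$\bar\kappa T\le\sum_k(\rho_kTx_k)^{1/2}(\bar\kappa\rho_kT)^{1/2}.$$
Thus every cost lies in the closed, convex, upward closed set $\mathcal X_0$.

Suppose instead that $T_1<T_2$ and all $b_k>0$. Choose a compactly supported Lipschitz $f$ on $[0,\infty)$ with $\int_0^{T_1}f<0<\int_0^{T_2}f$. Take $u_1=b_1+\varepsilon f$ and $u_2=b_2-\varepsilon f$. To first order, the two integrals in (22) change by $2\varepsilon b_1\int_0^{T_1}f$ and $-2\varepsilon b_2\int_0^{T_2}f$. Both changes are negative. Moving a sufficiently small constant from each remaining $u_k$ to $u_1$ then decreases every coordinate. ∎

**Proposition 2.** Flat plans suffice to generate $\mathcal X$ in each of the following cases: (i) all $p_k$ are equal; (ii) $T_k/T_l$ is irrational whenever $k\ne l$; (iii) $K=2$.

*Proof.* We may assume $\bar\kappa>0$. Given a plan, average $u(s,t)$ over $s$ with weight $\kappa_\phi(s)/\bar\kappa$. This commutes with $\Delta_k$. The function $(y,\phi)\mapsto y^2/\phi$ is convex. The resulting flat plan therefore costs no more, provided that $\phi_k(s+t)$ averages to $\rho_k$.

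In case (i) this holds because $\kappa_\phi$ is constant. In case (ii), distinct $\phi_k$ share no nonzero Fourier frequency, so $\sum_k\phi_k=1$ forces $\phi=\rho$.

In case (iii) we may assume that $T_1/T_2$ is rational. Then $\phi_1=1-\phi_2$ has period $g=\gcd(T_1,T_2)$. Average also over $t$ in each cell $[jg,(j+1)g)$, and approximate the resulting step functions by responses. ∎

### 7.2 Many channels

In Example 1, the inner bound of [1] contains the point $h_i=2+1/(2M)$. Theorem 1 requires $h_i\ge\psi=7/3$. That point is therefore infeasible for every even $M$.

The same example shows that the exponent in Theorem 3 is optimal. The number $S$ of successes in a slot is binomial with parameters $M$ and $1/2$. Only $M/2$ devices are idle in the next slot, so at least $(S-M/2)_+$ of the successful devices transmit again at once. Each succeeds with probability $1/2$, producing an interval with no idle slot. In the notation of (7),
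$$\sum_i\mu_i\mathbb P(J_i=0)\ge\tfrac12\mathbb E(S-M/2)_+\ge c\sqrt M.$$
Since $\mathbb EJ_i=1$, we have $\operatorname{Var}J_i\ge\mathbb P(J_i=0)$. As $\sum_i\mu_i=M/2$, equation (7) gives $\max_ih_i\ge\psi+c'/\sqrt M$ for an absolute constant $c'>0$.

### 7.3 Fast and slow devices

In Example 2 the supporting lines of $\mathcal X$ have a closed form. Let $\mathcal K_d(\theta)=d^{-1}|\sum_{j=0}^{d-1}e^{\mathrm ij\theta}|^2$ be the Fejér kernel.

**Proposition 3.** If $\bar\kappa>0$, then for every $\beta>0$,
$$\min_{x\in\mathcal X}\frac{\rho_1^2x_1+\beta\rho_2^2x_2}{\bar\kappa}=1-\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\beta\mathcal K_d(\theta)\big)\,d\theta\Big).\tag{23}$$

*Proof.* By the proof of Proposition 2, it suffices to minimize over eventually constant step functions on cells of length $T_1$, with costs (22). Let $P(z)$ be the polynomial whose $j$th coefficient is the jump of $u_2$ at $jT_1$. By Parseval's identity, the objective equals
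$$1-2P(0)+\frac1{2\pi}\int_{-\pi}^{\pi}(1+\beta\mathcal K_d(\theta))\,|P(e^{\mathrm i\theta})|^2\,d\theta.$$
Szegő's theorem [15] states that, for a positive continuous weight, the infimum of the weighted mean of $|P|^2$ over polynomials with $P(0)=1$ is the geometric mean $\gamma$ of the weight. Minimizing $1-2P(0)+\gamma P(0)^2$ gives $1-1/\gamma$. ∎

The corresponding minimum over $\mathcal X_0$ is $1-1/(1+\beta)$. Thus the surrogate uses the arithmetic mean of $1+\beta\mathcal K_d$ where the true region uses its geometric mean.

For $\beta=1$, the surrogate gives $1/2$ for every $d$. The true value is $2\sqrt3-3\approx0.464$ when $d=2$. In general $\mathcal K_d(\theta)\le\pi^2/(d\theta^2)$ and $\int_{\mathbb R}\log(1+a^2/\theta^2)\,d\theta=2\pi a$, so the true value is at most $\pi/\sqrt d$. The ratio between the two is unbounded.

## 8 Conclusions

We bounded the throughput-AoI capacity region without approximating AoI. When success probabilities stay away from $0$ and scheduling frequencies stay away from $1$, the single-device bound is tight to within $O(M^{-1/2+\varepsilon})$ slots, uniformly in the number of devices. For fixed $M$ and large classes with fixed shares, the remaining trade-off is the filtering region $\mathcal X$.

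Three questions remain open here: whether the factor $M^\varepsilon$ can be removed, how fast the $o(1)$ terms vanish, and what the exact remainder is for fixed $M$ when all devices are distinct.
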